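# Stability and instability of a confined 1D quantum system with time periodic delta potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum particle in the box $[-\pi,\pi]$ is driven by a delta potential at the origin, whose real strength has period $T$. For almost every $T$, the Hölder exponent $1/4$ is shown to be the threshold for absolutely continuous Floquet spectrum. Above it, such spectrum never occurs. Below it, there are arbitrarily small profiles for which it fills the unit circle, and adding an $H^1$ control of the same period cannot remove it. A Hölder profile with absolutely continuous spectrum exists if and only if $T/\pi$ is irrational and not a Liouville number. The endpoint exponent $1/4$ is not decided.

## 1 Introduction

Let $H_\alpha=-\frac{d^2}{dx^2}+\alpha\delta$ act on $I=[-\pi,\pi]$ with Dirichlet conditions. Mantile [16] constructed the dynamics generated by $H_{\alpha(t)}$ for $\alpha\in H^1(0,T)$ and studied how the state at time $T$ depends on $\alpha$. The problem on the line is treated in [11], and approximate controllability in the box in [1]. The analysis in [16] repeatedly uses times $T$ commensurate with the period of the free motion. Here we ask what happens when the profile $\alpha$ is repeated forever. Can one real coefficient, acting at one point, send the particle to infinite energy? Does commensurability help or hinder this?

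These are questions about the spectrum of the propagator over one period, the monodromy or Floquet operator. Pure point spectrum means that all orbits are precompact [7]. A state in the absolutely continuous (a.c.) subspace leaves every bounded range of energies.

For Hamiltonians with growing spectral gaps, the general results point towards stability. Howland [12] excluded a.c. Floquet spectrum for bounded perturbations that are sufficiently differentiable in time, and Nenciu [17] and Joye [14] extended his theorem. KAM methods give pure point spectrum for small regular perturbations and most periods [6]. Known examples with a.c. spectrum rely on a resonant period, as for the forced harmonic oscillator [10], [8] and the kicked rotor [13]. At irrational periods, continuous spectrum was found for kicked rotors in [4], and singular continuous spectrum for rank one kicks in [3]. These results do not cover a delta potential with a Hölder profile. We know of no earlier model with growing gaps in which the time regularity needed for Howland's conclusion has been determined.

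We determine it for $H_{\alpha(t)}$, for almost every period, apart from the endpoint. Resonance plays the opposite role to the one it has for the kicked rotor: commensurate periods always give pure point spectrum, and a.c. spectrum requires a Diophantine period.

The exponent $1/4$ comes from two competing bounds, proved in Section 4. After $p$ periods, an a.c. state has typically reached energies of order at least $p^2$. A $C^s$ profile cannot carry it much beyond $p^{1/(2s)}$. In Section 5 every intermediate exponent is realized, for almost every $T$. There we copy the matrix of multiplication by $x$ in the Haar basis onto a thin random set of steady states, using one harmonic of $\alpha$ for each matrix element. A point interaction couples all even steady states with equal strength, so the main task is to show that the unwanted couplings add up to a trace class operator.

## 2 The Model

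Odd functions evolve freely, so we work in the space $\mathcal H$ of even functions in $L^2(I)$. The eigenfunctions and eigenvalues of $H_0$ in $\mathcal H$ are

$$e_n(x)=\pi^{-1/2}\cos\big((n-\tfrac12)x\big),\qquad \lambda_n=(n-\tfrac12)^2,\qquad n\ge1 .$$

All profiles $\alpha$ are real. Set $a=\alpha/\pi$ and $A(t)=\int_0^ta$. For $\psi(t)=\sum c_n(t)e_n$, the equation $i\partial_t\psi=H_{\alpha(t)}\psi$ reads

$$i\dot c_n=\lambda_nc_n+ay,\qquad y=\sum_{m\ge1}c_m. \tag{1}$$

A solution is a sequence of absolutely continuous functions on $[0,T]$ satisfying (1), with $\psi_0=\psi(0)\in\mathcal H$ and with the series converging in $L^2(0,T)$. This is the mild formulation of [16], where $-\sqrt\pi\,ay$ is called the charge. For bounded $\alpha$, Proposition 4 gives a unitary monodromy operator $M_\alpha:\psi_0\mapsto\psi(T)$. Its a.c. subspace is denoted by $\mathcal H_{ac}$.

Put $\theta=T/\pi$. For irrational $\theta$, the irrationality exponent $\mu\in[2,\infty]$ is the supremum of the $\nu$ such that $|\theta-r/q|<q^{-\nu}$ for infinitely many fractions $r/q$. One has $\mu=2$ for almost every $\theta$ and, by Roth's theorem, for every algebraic irrational. The Liouville numbers are those with $\mu=\infty$.

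**Theorem 1.** *Let $T>0$ and $0<s<1$.*

*1) If $\theta$ is rational, $M_\alpha$ has pure point spectrum for every $\alpha\in C^s[0,T]$.*

*2) If $\theta$ is irrational and $s>\min\{1/4,\,4/\mu\}$, then $M_\alpha$ has no a.c. spectrum for any $\alpha\in C^s[0,T]$.*

*3) For every $\alpha\in C^s[0,T]$ and $\xi\in\mathcal H_{ac}$,*

$$\lim_{p\to\infty}\|1_{(p^\kappa,\infty)}(H_0)M_\alpha^p\xi\|=0\qquad\text{if }\kappa>\tfrac1{2s}, \tag{2}$$

$$\lim_{P\to\infty}\frac1P\sum_{p=1}^P\|1_{[0,p^\kappa]}(H_0)M_\alpha^p\xi\|^2=0\qquad\text{if }0<\kappa<2. \tag{3}$$

*4) Let $\theta$ be irrational and assume*

$$\max\{2,\mu-1\}<\kappa<\tfrac1{2s}. \tag{4}$$

*There are $T$-periodic functions $\beta$, of arbitrarily small norm in $C^s(\mathbb R)$, with the following property. For every $\alpha_0\in H^1(0,T)$, the operator $M=M_{\alpha_0+\beta}$ has an orthonormal orbit $(M^p\xi)_{p\in\mathbb Z}$ such that*

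$$\lim_{R\to\infty}\ \liminf_{p\to+\infty}\ \|1_{[p^\kappa/R,\,Rp^\kappa]}(H_0)M^p\xi\|=1. \tag{5}$$

*In particular, the a.c. spectrum of $M$ is the whole unit circle.*

**Corollary 2.** *A Hölder continuous profile with a.c. spectrum exists if and only if $\theta$ is irrational and not Liouville. If $\theta$ is irrational and $\mu\le3$, such profiles exist in $C^s$ for every $s<1/4$ and for no $s>1/4$.*

Since $H^1(0,T)\subset C^{1/2}[0,T]$, the profiles of [16] never produce a.c. spectrum on their own. Point 2) does not exclude singular continuous spectrum. For $3<\mu<\infty$, the theorem places the threshold between $1/(2\mu-2)$ and $\min\{1/4,4/\mu\}$ without determining it.

Points 1)–3) follow from Propositions 6, 7 and 8. Point 4) is proved in Section 5.

*Notation.* We write $\langle x\rangle=1+|x|$ and $\hat f(\tau)=\int e^{i\tau t}f(t)\,dt$. The Hilbert–Schmidt norm is $\|\cdot\|_{HS}$, and $B\equiv B'$ means that $B-B'$ is trace class. The symbol $\lesssim$ allows constants depending on the fixed data and on the arbitrarily small exponent $\varepsilon>0$.

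## 3 The dynamics over one period

### 3.1 The charge equation

We begin with the counting estimates used throughout.

**Lemma 3.** *For $\tau\in\mathbb R$, $z,N\ge1$ and $r>1/2$,*

$$\sum_n(z+|\lambda_n-\tau|)^{-r}\lesssim z^{1/2-r}, \tag{6}$$

$$g(n):=\sum_{m\ne n}|\lambda_m-\lambda_n|^{-1}\lesssim \frac{\log 2n}{n}, \tag{7}$$

$$\sum_m\Big(\sum_{n\ne m}\langle\lambda_n-\lambda_m-\tau\rangle^{-1}\Big)^2\lesssim\langle\tau\rangle^\varepsilon, \tag{8}$$

$$\sum_{n\le N}\sum_{m\ne n}\langle\lambda_m-\lambda_n-\tau\rangle^{-1}+\sum_{n\le N}\sum_m\langle\lambda_m+\lambda_n-\tau\rangle^{-1}\lesssim(N+|\tau|)^\varepsilon. \tag{9}$$

**Proof.** The factorization $\lambda_m-\lambda_n=(m-n)(m+n-1)$ gives (7). It also shows that an interval of length $\ell$ contains at most $1+\sqrt\ell$ eigenvalues, and (6) follows by dyadic decomposition.

By the divisor bound, the equation $\lambda_m-\lambda_n=k\neq0$ has $O(|k|^\varepsilon)$ solutions. The same holds for $\lambda_m+\lambda_n=k$, which represents $4k$ as a sum of two squares. The Cauchy–Schwarz inequality and (6) with $r=2/3$ bound the left side of (8) by a multiple of

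$$\sum_m\sum_{n\ne m}\langle\lambda_n-\lambda_m-\tau\rangle^{-4/3}\lesssim\sum_{k\in\mathbb Z}\langle k\rangle^\varepsilon\langle k-\tau\rangle^{-4/3}\lesssim\langle\tau\rangle^\varepsilon .$$

For (9), put $R=4(N+|\tau|)$. The terms with $m>R$ are $O(m^{-2})$ and contribute $O(N/R)$. For $m\le R$, the numbers $\lambda_m\pm\lambda_n$ lie in $\frac12\mathbb Z$, have size $O(R^2)$, and occur $O(R^\varepsilon)$ times each. They contribute $O(R^\varepsilon\log R)$. ∎

Extend $a$ by zero outside $[0,T]$. For $z\ge1$ and $\sigma\ge0$, let $E^\sigma_z$ be the space of functions vanishing for $t<0$ for which the norm $\|f\|_{\sigma,z}=\|e^{-zt}f\|_{H^\sigma(\mathbb R)}$ is finite. Define

$$V_\lambda f(t)=\int_0^te^{-i\lambda(t-t')}f(t')\,dt',\qquad U_\lambda=\sum_nV_{\lambda_n-\lambda}.$$

Thus $U_0$ is the operator $U$ of [16]. The operator $V_\lambda$ acts on $e^{-zt}f$ as the Fourier multiplier $(z+i(\lambda-\tau))^{-1}$. By (6) and dominated convergence, the series for $U_\lambda$ converges strongly in $E_z^\sigma$, and

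$$\|U_\lambda f\|_{\sigma,z}\lesssim z^{-1/2}\|f\|_{\sigma,z}\qquad\text{uniformly in }\lambda\in\mathbb R. \tag{10}$$

**Proposition 4.** *For $\alpha\in L^\infty(0,T)$ and $\psi_0\in\mathcal H$, the system (1) has a unique solution. It satisfies $\psi\in C([0,T],\mathcal H)$, $\|\psi(t)\|=\|\psi_0\|$ and $\|y\|_{L^2(0,T)}\lesssim\|\psi_0\|$. The operator $M_\alpha$ is unitary.*

**Proof.** The functions $e^{-i\lambda_nt}$ are orthogonal on every interval of length $\pi$. Hence $y_0=\sum c_n(0)e^{-i\lambda_nt}$ converges in $L^2(0,T)$, with norm $\lesssim\|\psi_0\|$. In terms of $f=ay$, the system (1) is equivalent to

$$f=ay_0-iaU_0f,\qquad c_n(t)=e^{-i\lambda_nt}c_n(0)-iV_{\lambda_n}f(t). \tag{11}$$

For large $z$, the first equation has a unique solution in $E^0_z$ by (10). Then $\sum c_n$ converges to $y=y_0-iU_0f$, which obeys the stated bound.

Since $a$ is real,

$$\frac d{dt}\sum_{n\le N}|c_n|^2=2a\operatorname{Im}\Big(y\sum_{n\le N}\overline{c_n}\Big)\longrightarrow0\quad\text{in }L^1(0,T).$$

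So the norm is conserved, and the weakly continuous function $\psi$ is continuous. Finally, if $(c_n)$ is a solution for the profile $\alpha(T-t)$, then $\overline{c_n(T-t)}$ is one for $\alpha$. Hence $M_\alpha$ is onto. ∎

### 3.2 The monodromy operator

**Proposition 5.** *Let $\alpha\in C^s[0,T]$ and $0<\sigma<\min\{s,1/2\}$. Then $M_\alpha=e^{-iA(T)}e^{-iTH_0}(1+K)$, where the elements $K_{nm}=(e_n,Ke_m)$ satisfy*

$$\sum_{n,m}\langle\lambda_n-\lambda_m\rangle^{2\sigma}|K_{nm}|^2<\infty. \tag{12}$$

**Proof.** Fix $\sigma<\sigma'<\min\{s,1/2\}$. Bounded $C^s$ functions and indicators of intervals are multipliers of $H^r(\mathbb R)$ for $0\le r\le\sigma'$. Hence multiplication by $a$ is bounded on $E^r_z$, uniformly in $z$, and $f_*=ae^{-iA}$ belongs to $E_z^{\sigma'}$.

For $\psi_0=e_m$, put $f_m=e^{i\lambda_mt}ay$. By (11), $f_m=a-iaU_{\lambda_m}f_m$. Direct integration gives $f_*=a-iaV_0f_*$. The difference $d_m=f_m-f_*$ therefore solves

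$$(1+iaU_{\lambda_m})d_m=-ia\sum_{n\ne m}V_{\lambda_n-\lambda_m}f_* .$$

Fix $z$ so large that $aU_{\lambda_m}$ has norm at most $1/2$ on both $E^0_z$ and $E_z^\sigma$, for all $m$. Plancherel's theorem and (8) give

$$\sum_m\|d_m\|_{\sigma,z}^2\lesssim\|f_*\|_{\sigma',z}^2<\infty. \tag{13}$$

From (11) and $1-i\hat f_*(0)=e^{-iA(T)}$ we obtain

$$K_{nm}=-ie^{iA(T)}\Big[\hat d_m(\lambda_n-\lambda_m)+(1-\delta_{nm})\hat f_*(\lambda_n-\lambda_m)\Big].$$

If $f$ is supported in $[0,T]$, then $f=\chi f$ for a fixed $\chi\in C_c^\infty(\mathbb R)$. Hence $|\hat f(k)|^2\lesssim\int|\hat f(\tau)|^2|\hat\chi(k-\tau)|\,d\tau$, and

$$\sum_{k\in\mathbb Z}\langle k\rangle^{2r}|\hat f(k)|^2\lesssim\|f\|_{H^r}^2\lesssim\|f\|_{r,z}^2 .$$

For fixed $m$, the numbers $\lambda_n-\lambda_m$ are distinct integers. So the terms $\hat d_m$ make a finite contribution to (12), by (13). By the divisor bound, the terms $\hat f_*$ contribute at most a multiple of $\sum_k\langle k\rangle^{2\sigma'}|\hat f_*(k)|^2$, which is finite. ∎

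## 4 Stability

In this section $\alpha\in C^s[0,T]$. Constant phases play no role, so we replace $M_\alpha$ by

$$M=D_\theta(1+K),\qquad D_\theta e_n=e^{-i\pi\theta n(n-1)}e_n .$$

The operator $1+K$ is unitary and $K$ is Hilbert–Schmidt.

### 4.1 Commensurate periods

**Proposition 6.** *For every fraction $r/q$, the operator $D_{r/q}(1+K)$ has an orthonormal basis of eigenvectors. For $\eta>0$, at most $\eta^{-2}\|K\|_{HS}^2$ of its eigenvalues lie at distance greater than $\eta$ from the $q$-th roots of unity.*

**Proof.** We have $D_{r/q}^q=1$. By Weyl's theorem, the unitary operator $D_{r/q}(1+K)$ has finite essential spectrum. Its spectrum is thus countable, hence pure point. If $\varphi$ is a normalized eigenvector with eigenvalue $\zeta$, the distance from $\zeta$ to the roots of unity is at most $\|(D_{r/q}-\zeta)\varphi\|=\|K\varphi\|$. Square this and sum over an eigenbasis. ∎

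### 4.2 The energy of absolutely continuous states

Let $\mathcal D$ be the set of vectors whose spectral measure for $M$ has a bounded density. It is dense in $\mathcal H_{ac}$. For $\xi\in\mathcal D$, the numbers $(\varphi,M^p\xi)$ are the Fourier coefficients of a function of $L^2$ norm $\lesssim\|\varphi\|$. Summing over the singular vectors of an operator $B$ gives the classical inequality (cf. [15, Ch. X])

$$\sum_{p\in\mathbb Z}\|BM^p\xi\|^2\le C_\xi\|B\|_{HS}^2. \tag{14}$$

The proof of (3) below is Guarneri's argument [9]. The use of almost commuting cutoffs to exclude a.c. spectrum is in the spirit of Voiculescu [20].

**Proposition 7.** *The relations (2) and (3) hold. If $s>1/4$, then $\mathcal H_{ac}=\{0\}$.*

**Proof.** We may assume $s<1/2$, since the last assertion makes the others trivial for larger $s$. By density we may take $\xi\in\mathcal D$.

For $0<\sigma<s$ and $E>0$, let $B_E=\min\{1,(H_0/E)^\sigma\}$. Its eigenvalues at $e_n$ and $e_m$ differ by at most $E^{-\sigma}|\lambda_n-\lambda_m|^\sigma$. So (12) gives $\|[B_E,M]\|_{HS}\lesssim E^{-\sigma}$. We also have

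$$B_EM^p=M^pB_E+\sum_{h=0}^{p-1}M^{p-1-h}[B_E,M]M^h. \tag{15}$$

By (14) and the Cauchy–Schwarz inequality,

$$\|B_EM^p\xi\|\le\|B_E\xi\|+Cp^{1/2}E^{-\sigma}.$$

Taking $E=p^\kappa$, with $\sigma$ such that $\kappa\sigma>1/2$, proves (2).

The projection $1_{[0,P^\kappa]}(H_0)$ has rank $O(P^{\kappa/2})$. By (14), the mean in (3) is $O(P^{\kappa/2-1})$.

If $s>1/4$, some $\kappa$ is admissible in both (2) and (3). Since $\|M^p\xi\|=\|\xi\|$, this forces $\xi=0$. ∎

### 4.3 Nearly commensurate periods

Comparison with nearby rational periods was used in [4] to produce continuous spectrum. Here it works in the other direction.

**Proposition 8.** *If $\theta$ is irrational and $s>4/\mu$, then $\mathcal H_{ac}=\{0\}$.*

**Proof.** By Proposition 7 we may assume $s\le1/4$. Choose $0<\sigma<s$, $\nu<\mu$ and $\varepsilon>0$ with $\nu\sigma>4+10\varepsilon$. Let $|\theta-r/q|<q^{-\nu}$ with $q$ large, and put $M'=D_{r/q}(1+K)$. Fix $\xi\in\mathcal D$ and $m\ge1$.

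Multiply (15) by $E^\sigma$, apply it to $e_m$ and let $E\to\infty$. This gives $\|H_0^\sigma M^pe_m\|\lesssim p$ for $p\ge1$. Moreover,

$$M-M'=(D_\theta-D_{r/q})D_\theta^{-1}M,\qquad \|(D_\theta-D_{r/q})H_0^{-\sigma}\|\lesssim q^{-\nu\sigma}.$$

A telescoping sum yields

$$\|(M^p-M'^p)e_m\|\lesssim p^2q^{-\nu\sigma}. \tag{16}$$

Let $P=\lceil q^{2+5\varepsilon}\rceil$ and divide the unit circle into $\lceil q^\varepsilon P\rceil$ equal arcs $\Delta$. By Proposition 6 with $\eta=q^{-1-2\varepsilon}$, the number of arcs containing an eigenvalue of $M'$ is

$$\lesssim q^{2+4\varepsilon}+q(1+\eta q^\varepsilon P)\lesssim q^{-\varepsilon}P .$$

This bounds the rank of the orthogonal projection $\Pi$ onto the span of the vectors $1_\Delta(M')e_m$.

For $1\le p\le P$, the function $\zeta^p$ varies by $O(q^{-\varepsilon})$ on each arc. Hence $\|(1-\Pi)M'^pe_m\|\lesssim q^{-\varepsilon}$. By (14), one such $p$ satisfies $\|\Pi M^p\xi\|^2\lesssim q^{-\varepsilon}$. For this $p$, (16) gives

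$$|(\xi,e_m)|=|(M^p\xi,M^pe_m)|\lesssim q^{-\varepsilon/2}+q^{-\varepsilon}+q^{4+10\varepsilon-\nu\sigma}.$$

Letting $q\to\infty$ shows that $(\xi,e_m)=0$ for every $m$. ∎

## 5 Instability

Assume (4) and put $\gamma=\kappa/2$, so that

$$\gamma>1,\qquad 2\gamma>\mu-1,\qquad 4\gamma s<1 .$$

Let $\omega=2\pi/T$, and let $x_n$ be the fractional part of $\lambda_n/\omega=\theta n(n-1)/2+\theta/8$. In this section $\delta$ denotes a small positive number.

### 5.1 The reference system

Let $X$ be multiplication by $x$ in $L^2(0,1)$ and let $S=e^{-2\pi iX}$. We represent $X$ in the Haar basis, which is a concrete form of the Weyl–von Neumann construction [15, Ch. X].

A dyadic interval $v\subset[0,1)$ of length $2^{-j}$ has level $j(v)=j$ and center $\bar x_v$. The Haar function $h_v$ equals $2^{j/2}$ on one half of $v$ and $-2^{j/2}$ on the other. Its overall sign will be chosen in Lemma 11. Together with the constant function $\mathbf 1$, the $h_v$ form an orthonormal basis.

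The matrix $X_{uw}=(h_u,Xh_w)$ is real and symmetric, and it vanishes on disjoint pairs. Direct integration gives

$$X_{vv}=\bar x_v,\qquad |X_{uw}|=\tfrac14\,2^{j(u)/2-3j(w)/2}\quad\text{for }w\subsetneq u. \tag{17}$$

Summing over the intervals that contain $u$ or are contained in it,

$$\sum_{w\ne u}|X_{uw}|\lesssim2^{-j(u)}. \tag{18}$$

### 5.2 The choice of the steady states

Each $h_v$ is to be represented by a steady state $e_n$ with $x_n$ close to $\bar x_v$. For $v$ of level $j$, the candidates are

$$C_v=\{n\in\mathcal N_j:\ |x_n-\bar x_v|<2^{-(1+\delta)j}\},\qquad \mathcal N_j=\{n:\ 2^{\gamma j}<n\le2^{\gamma j+1}\}.$$

Call $v$ *good* if $j>1/\delta$ and $\#C_v\ge2^{\delta j}$. The sets $C_v$ of good intervals are pairwise disjoint.

**Lemma 9.** *For sufficiently small $\delta\in(0,1/2)$, all but $O(2^{(1-\delta)j})$ intervals of level $j$ are good.*

**Proof.** Choose $\nu>\mu$ and $\rho>1$ with $\rho(\nu-1)<2\gamma$, and let

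$$5\delta<\min\{1,\ \rho-1,\ \gamma-1,\ 2\gamma-\rho(\nu-1)\}.$$

We may assume that $j$ is large. Consecutive continued fraction denominators of $\theta$ satisfy $q_{l+1}\lesssim q_l^{\nu-1}$. So one of them, $q$, satisfies $2^{\rho j}\le q\lesssim2^{\rho(\nu-1)j}$.

Put $N=\#\mathcal N_j$, $L=2^{(1+\delta)j}$, $H=2^{\delta j}L$ and $F_h=\sum_{n\in\mathcal N_j}e^{2\pi ihx_n}$. Write $\|\cdot\|_{\mathbb Z}$ for the distance to the integers. Weyl differencing gives

$$|F_h|^2\lesssim N+\sum_{1\le d\le N}\min\{N,\|hd\theta\|_{\mathbb Z}^{-1}\}.$$

We use the standard estimate [5, Ch. 3], valid for every continued fraction denominator $q$:

$$\sum_{1\le l\le R}\min\{N,\|l\theta\|_{\mathbb Z}^{-1}\}\lesssim(R/q+1)(N+q\log q).$$

With the divisor bound for $l=hd$, it yields

$$\frac1{N^2}\sum_{1\le h\le H}|F_h|^2\lesssim2^{\delta j}\Big(\frac Hq+\frac HN+\frac q{N^2}\Big)\lesssim2^{-2\delta j}. \tag{19}$$

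Fix a nonzero $\chi\in C_c^\infty(-\frac12,\frac12)$ with $0\le\chi\le1$, and set

$$\Phi(x)=\sum_{n\in\mathcal N_j}\sum_{l\in\mathbb Z}\chi\big(L(x-x_n+l)\big).$$

Its mean is $\Phi_0=NL^{-1}\int\chi$, which exceeds $2^{\delta j+1}$. Its $h$-th Fourier coefficient has modulus $L^{-1}|\hat\chi(2\pi h/L)F_h|$. Using (19) for $|h|\le H$ and the rapid decay of $\hat\chi$ for $|h|>H$, we get

$$\int_0^1|\Phi-\Phi_0|^2\lesssim2^{-2\delta j}\Phi_0^2 .$$

If $v$ is not good, then $\Phi\le\#C_v\le\Phi_0/2$ on the interval $|x-\bar x_v|<1/(2L)$. These intervals are disjoint, so there are $O(L2^{-2\delta j})$ of them. ∎

Fix such a $\delta$. Given $n_v\in C_v$ for each good $v$, write

$$\lambda_v=\lambda_{n_v}=\omega(k_v+x_{n_v}),\qquad k_v\in\mathbb Z .$$

For every such choice, (7) and $\gamma>1$ imply

$$\sum_vg(n_v)\lesssim\sum_jj\,2^{(1-\gamma)j}<\infty. \tag{20}$$

The harmonic of frequency $\omega(k_w-k_u)$ is meant to couple $n_u$ to $n_w$. It also couples every $n_v$ to every $m$. The next lemma controls these unwanted couplings.

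**Lemma 10.** *The $n_v\in C_v$ can be chosen so that*

$$\Sigma=\sum_v\sum_{u\ne w}|X_{uw}|\,{\sum_m}^{*}\,\langle\lambda_m+\lambda_u-\lambda_v-\lambda_w\rangle^{-1}<\infty .$$

*Here $u,v,w$ are good intervals. The star excludes $m=n_v$, and also excludes $m=n_w$ when $u=v$.*

**Proof.** The terms with $u=v$ add up to at most $\sum_{u\ne w}|X_{uw}|g(n_w)$. Those with $u\ne v$ and $m=n_w$ add up to at most $\sum_{u\ne w}|X_{uw}|g(n_u)$. Both sums are finite by (18) and (20). It remains to bound

$$\sum_{u\notin\{v,w\}}|X_{uw}|\,Y_{uvw},\qquad Y_{uvw}=\sum_{m\ne n_v,n_w}\langle\lambda_m+\lambda_u-\lambda_v-\lambda_w\rangle^{-1}. \tag{21}$$

Choose the $n_v$ independently and uniformly in $C_v$. We show that (21) has finite expectation.

Fix the levels $j_1,j_2,j_3$ of $u,w,v$ respectively, and put

$$j=\max\{j_1,j_2\},\qquad d=|j_1-j_2|,\qquad\ell=\max\{j,j_3\}.$$

By (17), $|X_{uw}|\le2^{-j-d/2}$, and at most $2^j$ pairs $(u,w)$ have $X_{uw}\neq0$.

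Keep two of the three indices fixed. Let the third run over the good intervals of its level $j'$ that differ from the fixed ones. Its sets of candidates are disjoint subsets of $\mathcal N_{j'}$, each with at least $2^{\delta j'}$ elements. Conditioning on the values of $n$ at the fixed indices and applying (9), with $N+|\tau|\lesssim2^{2\gamma\ell}$, gives

$$\sum\mathbb E\,Y_{uvw}\lesssim2^{-\delta j'+\varepsilon\ell}. \tag{22}$$

The first sum in (9) is used when $v$ or $w$ runs, and the second when $u$ runs.

*i) Terms with $v\ne w$.* Let $v$ run in (22) and then sum over $(u,w)$. This bounds the expected contribution by a multiple of $2^{-\delta j_3+\varepsilon\ell}$.

Alternatively, let the shorter of $u,w$ run. There are at most $2^j$ choices for the longer one and $2^{j_3}$ for $v$. This gives the bound $2^{j_3-\delta j+\varepsilon\ell}$.

Use the first bound if $j_3\ge\delta j/2$ and the second otherwise. In both cases the contribution is $\lesssim2^{(\varepsilon-\delta^2/2)\ell}$.

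*ii) Terms with $v=w$.* Here $\ell=j\le j_1+d$. Letting $u$ run, the contribution is

$$\lesssim2^{j_2}\,2^{-j-d/2}\,2^{-\delta j_1+\varepsilon\ell}\le2^{(\varepsilon-\delta)\ell}.$$

There are $O(\ell^2)$ triples of levels with maximum $\ell$. Taking $\varepsilon=\delta^2/4$ makes the total expectation finite. ∎

### 5.3 The time profile

Fix the $n_v$ of Lemma 10. Let $\mathcal G$ be the set of good intervals of level at least $j_0$, where $j_0\ge1$ is arbitrary. Define

$$b=\sum_{j\ge j_0}b_j,\qquad b_j(t)=\omega\sum_{\substack{u\ne w\ \text{in}\ \mathcal G\\ \max\{j(u),j(w)\}=j}}X_{uw}\,e^{i\omega(k_w-k_u)t}. \tag{23}$$

Each $b_j$ is a real $T$-periodic trigonometric polynomial of degree $O(2^{2\gamma j})$.

**Lemma 11.** *The signs of the $h_v$ can be chosen so that (23) converges in $C^s(\mathbb R)$, with a norm that tends to zero as $j_0\to\infty$.*

**Proof.** We use the argument of Salem and Zygmund [19]. Suppose that the signs of level less than $j$ are fixed. Choose those of level $j$ independently at random, which does not affect the earlier polynomials. Then

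$$b_j=\sum_{w\in\mathcal G,\ j(w)=j}\pm P_w,$$

where the $P_w$ are fixed real polynomials with $\|P_w\|_\infty\lesssim2^{-j}$, by (18). Hoeffding's inequality gives, at each $t$,

$$\mathbb P\big(|b_j(t)|>R\sqrt j\,2^{-j/2}\big)\le2e^{-cR^2j}.$$

By Bernstein's inequality, $\|b_j\|_\infty$ is at most twice the maximum of $|b_j|$ over $O(2^{2\gamma j})$ equally spaced points. So for a constant $R$ independent of $j$ and $j_0$, some choice of signs gives $\|b_j\|_\infty\le2R\sqrt j\,2^{-j/2}$. Bernstein's inequality then yields

$$\|b_j\|_{C^s}\lesssim\sqrt j\,2^{(2\gamma s-1/2)j},$$

which is summable because $4\gamma s<1$. ∎

Set $\beta=\pi b$. This function does not depend on $\alpha_0$.

### 5.4 Comparison with the reference system

Let $\alpha_0\in H^1(0,T)$ and $\alpha=\alpha_0+\beta$, so that $a=a_0+b$ with $a_0=\alpha_0/\pi$. Put $\widetilde M=e^{iA(T)}M_\alpha$.

Define a partial isometry $J:L^2(0,1)\to\mathcal H$ by $Jh_v=e_{n_v}$ for $v\in\mathcal G$, and by zero on the remaining basis vectors. Let $Q=J^*J$.

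**Proposition 12.** *One has $J^*\widetilde M\equiv SJ^*$ and $\widetilde MJ\equiv JS$.*

**Proof.** *Step 1: oscillatory integrals.* Let $(c_m)$ solve (1). The function $e^{iA+i\lambda_mt}c_m$ is bounded by $\|\psi_0\|$. Its derivative is $iae^{iA+i\lambda_mt}(c_m-y)$, whose $L^1$ norm is $\lesssim\|\psi_0\|$ by Proposition 4. For $\chi=1$ or $\chi=a_0$, an integration by parts gives

$$\Big|\int_0^t\chi\,e^{iA+i\tau t'}c_m\,dt'\Big|\lesssim\frac{\|\psi_0\|}{\langle\lambda_m-\tau\rangle}, \tag{24}$$

uniformly in $m$, $\tau\in\mathbb R$ and $t\in[0,T]$.

*Step 2: the selected modes.* For $v\in\mathcal G$, set

$$\varphi_v(t)=e^{iA(t)+i\omega k_vt}c_{n_v}(t),\qquad\varphi(t)=\sum_{v\in\mathcal G}\varphi_v(t)h_v .$$

Then $\varphi$ is continuous in $L^2(0,1)$, with $\varphi(0)=J^*\psi_0$ and $\varphi(T)=J^*\widetilde M\psi_0$. The factor $e^{iA}$ removes the diagonal term of the interaction in (1):

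$$i\dot\varphi_v=\omega x_{n_v}\varphi_v+(a_0+b)\,e^{iA+i\omega k_vt}\sum_{m\ne n_v}c_m. \tag{25}$$

Integrate (25) and insert (23). The series for $b$ converges uniformly and the series in $m$ converges in $L^2$, so we may integrate term by term. The terms coming from $b$ are

$$\omega X_{uw}\int_0^te^{iA+i\omega(k_v+k_w-k_u)t'}c_m\,dt',\qquad u\ne w,\quad m\ne n_v .$$

Those with $u=v$ and $m=n_w$ add up to $\omega\int_0^t\sum_{w\ne v}X_{vw}\varphi_w$, and this sum converges absolutely by (18). Since $|\omega k_v-\lambda_v|\le\omega$, (24) bounds each of the others by $C\|\psi_0\|$ times the corresponding term of $\Sigma$. The terms coming from $a_0$ add up to $O(g(n_v)\|\psi_0\|)$, again by (24). All these series converge absolutely, which justifies the regrouping.

Introduce the bounded selfadjoint operator

$$Z=QXQ+\sum_{v\in\mathcal G}(x_{n_v}-\bar x_v)(h_v,\cdot)\,h_v .$$

We have obtained

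$$\varphi(t)=\varphi(0)-i\omega\int_0^tZ\varphi\,dt'-iR(t)\psi_0,\qquad R(t)\psi_0=\sum_{v\in\mathcal G}\big(R_v(t)\psi_0\big)h_v, \tag{26}$$

where the $R_v(t)$ are linear functionals on $\mathcal H$, norm continuous in $t$, with

$$\sum_{v\in\mathcal G}\sup_t\|R_v(t)\|\lesssim\Sigma+\sum_vg(n_v)<\infty .$$

Thus $R(t)$ is trace class and continuous in trace norm. Solving (26), and using $\omega T=2\pi$,

$$J^*\widetilde M-e^{-2\pi iZ}J^*=-iR(T)-\omega\int_0^Te^{-i\omega(T-t)Z}ZR(t)\,dt\equiv0. \tag{27}$$

*Step 3: replacing $Z$ by $X$.* The definition of $C_v$ gives $\sum_v|x_{n_v}-\bar x_v|\le\sum_j2^{-\delta j}$. By Lemma 9 and (18),

$$\sum_{u\notin\mathcal G}\sum_{w\in\mathcal G}|X_{uw}|\lesssim j_0+\sum_j2^{-\delta j}<\infty .$$

The basis vector $\mathbf 1$ contributes only a rank one operator to $(1-Q)XQ$. Hence $XQ\equiv Z=QZ$, and Duhamel's formula gives $SQ\equiv Qe^{-2\pi iZ}$. Since $Z$ commutes with $Q$ and $QJ^*=J^*$, (27) becomes $J^*\widetilde M\equiv SJ^*$.

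For the second relation, take adjoints, then multiply by $\widetilde M$ on the left and by $S$ on the right. ∎

We conclude with the Birman–Krein theorem [2]: *if $W_1,W_2$ are unitary and $W_1\equiv W_2$, then $W_1^{-p}W_2^p$ converges strongly on the a.c. subspace of $W_2$ as $p\to+\infty$.* The consequence we need is a two-space version in the sense of Pearson [18], and we derive it directly.

**Proof of Theorem 1, point 4).** On $\mathcal H\oplus L^2(0,1)$, put

$$W_1=\widetilde M\oplus S,\qquad\Theta=\begin{pmatrix}1-JJ^*&J\\ J^*&1-Q\end{pmatrix},\qquad W_2=\Theta W_1\Theta .$$

The operator $\Theta$ is selfadjoint and unitary. Proposition 12 gives $[W_1,\Theta]\equiv0$, so $W_1\equiv W_2$. The vector $\Theta(0,\mathbf 1)$ is absolutely continuous for $W_2$. The first component of $W_1^{-p}W_2^p\Theta(0,\mathbf 1)$ therefore has a limit,

$$\xi=\lim_{p\to+\infty}\widetilde M^{-p}JS^p\mathbf 1. \tag{28}$$

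Now $S^p\mathbf 1=e^{-2\pi ipx}$. For $p\ge1$ this function is orthogonal to $\mathbf 1$, and for every $v$ of level $j$,

$$|(h_v,S^p\mathbf 1)|^2=2^{-j}\,G(\pi p\,2^{-j-1}),\qquad G(t)=\frac{\sin^4t}{t^2}\le\min\{t^2,t^{-2}\}. \tag{29}$$

By Lemma 9 and dominated convergence,

$$\|(1-Q)S^p\mathbf 1\|^2\lesssim\sum_{j\ge0}2^{-\delta j}G(\pi p\,2^{-j-1})\longrightarrow0 .$$

Consequently, for every $l\in\mathbb Z$,

$$(\xi,\widetilde M^l\xi)=\lim_{p\to+\infty}(QS^p\mathbf 1,QS^{p+l}\mathbf 1)=(\mathbf 1,S^l\mathbf 1).$$

So the orbit of $\xi$ is orthonormal, and its spectral measure is normalized Lebesgue measure on the circle. Both properties pass to $M_\alpha$, which differs from $\widetilde M$ by a constant phase.

Finally, $\|\widetilde M^p\xi-JS^p\mathbf 1\|\to0$ by (28). By (29), the levels with $2^j\notin[p/R,Rp]$ carry a squared norm $O(R^{-2})$ of $S^p\mathbf 1$, uniformly in $p$. For $v\in\mathcal G$ of level $j$, the energy $\lambda_v$ of $Jh_v$ is comparable to $2^{2\gamma j}=2^{\kappa j}$. This proves (5). ∎
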